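# Which Neural Additive Models Can Be Provably Explained?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient explanation is a set of input features whose values provably determine a prediction. A smallest one can be found with polynomially many verifier calls for Neural Additive Models (NAMs), and for NAMs whose feature interactions stay within small disjoint groups. With general interactions the task is $\Sigma_2^P$-hard. We determine what is possible between these extremes. For *every* interaction graph and *every* approximation ratio, we characterize the number of verification queries that a deterministic algorithm needs, up to a factor polynomial in the number $n$ of features and the precision. On every graph of treewidth $w$, the best ratio attainable with polynomially many queries is $w$ up to a logarithmic factor. For bounded treewidth we give an approximation scheme: $n^{(w+1)/\delta+O(1)}$ queries per bit of precision yield a provably sufficient explanation at most $1+\delta$ times the minimum size, and this exponent is nearly optimal. Access to the weights does not allow ratio $w^{1-\eta}$ unless the polynomial hierarchy collapses. Together, these results classify all minor-closed families of interaction graphs into four regimes: exactly solvable, approximable arbitrarily well, best ratio $n^{1/2\pm o(1)}$, and best ratio $n^{1-o(1)}$.

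## 1 Introduction

Attribution methods such as LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) score the features of an input, but do not certify that the highlighted features determine the prediction. Formal explainability asks for such a certificate: a feature set that a neural network verifier proves *sufficient*, and that is as small as possible (Ignatiev et al., 2019). For general networks, finding a smallest such set is $\Sigma_2^P$-hard (Barceló et al., 2020), so even a perfect verifier is unlikely to make it efficient.

Bassan et al. (2026) asked which architectures avoid this barrier. They showed that NAMs (Agarwal et al., 2021) do, and posed the challenge of finding more expressive models that can still be explained efficiently. The main restriction of a NAM is that its features do not interact. Refaeli et al. (2026) proved that interactions of constant order bring back $\Sigma_2^P$-hardness, and gave an exact algorithm when every connected component of the interaction graph has bounded size. This leaves open even chains, trees, sliding windows and grids, and says nothing about approximation.

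**Our contributions.** We answer the question for all interaction graphs.

1. **An approximation scheme** (Theorem 1). On graphs of bounded treewidth, a sufficient explanation within a factor $1+\delta$ of the minimum can be computed in polynomial time with a verifier. On any graph of treewidth $w$, ratio $w+2$ needs only $O(n^3)$ queries per bit of precision.
2. **The query complexity of every graph** (Theorems 2 and 3). A covering number $\Phi(G,\alpha)$ determines the cost of ratio $\alpha$ on a graph $G$. Exact explanations need polynomially many queries if and only if $G$ has polynomially many connected vertex sets. With $Q$ queries, the ratio is at least $w/(3\log(2n^2Q))$ on every graph of treewidth $w$.
3. **Hardness on every graph of large treewidth** (Theorem 4). We embed any $\exists\forall$ sentence with $m$ existential variables in any graph of treewidth $w$, with a gap of $4m$ versus $w/3$ in explanation size. This limits algorithms that read the weights.
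4. **A complete classification** of minor-closed families (Theorem 5). The boundaries for exact algorithms and approximation schemes are the same for tabulated additive models, where our algorithms need no verifier.

**Our algorithm vs. previous algorithms.** The earlier exact algorithms use the fact that the *model* splits into independent parts. We use the fact that the *explanation* splits the model, because a fixed feature no longer couples its neighbors. On a graph of small treewidth, any explanation can be enlarged slightly so that the remaining parts come from a short list that is known in advance. Only the size is approximate. Sufficiency holds exactly, for the original model.

Overall, the cost of a provable explanation depends on the interaction graph and not otherwise on the order of the interactions. Our upper bounds allow any order, and our lower bounds use only pairs.

## 2 Preliminaries

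### 2.1 Notation

Let $G$ be a graph on $V=[n]$, with $n\ge2$. A set is *connected* if it is nonempty and induces a connected subgraph, and $\operatorname{conn}(G)$ is the number of connected sets. The *pieces* of $F\subseteq V$, denoted $\operatorname{pc}(F)$, are its maximal connected subsets. We write $\partial U$ for the set of vertices outside $U$ with a neighbor in $U$. Logarithms are in base 2.

A *tree decomposition* is a tree whose nodes carry *bags* $B_t\subseteq V$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* of $G$ is the least possible width. We may assume that decompositions have at most $n$ nodes. A graph class is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges.

### 2.2 Neural Additive Models with Interactions

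A *NAM on $G$* is a function
$$f(\mathbf z)=\beta+\sum_{e\in\mathcal E}f_e(\mathbf z_e),$$
where each *scope* $e$ is a clique of $G$ and each *component* $f_e$ is a ReLU network with rational weights. It is *pairwise* if all scopes have size at most two. Ordinary NAMs are the case of an edgeless graph, and arbitrary ReLU networks are the case of a complete graph. The predicted class is $1$ if $f(\mathbf z)\ge0$, and $0$ otherwise.

An *instance* consists of $f$, a rational input $\mathbf x$ and a rational radius $\epsilon$. Its perturbation region is $\mathcal B=\{\mathbf z:\|\mathbf z-\mathbf x\|_\infty\le\epsilon\}$, and $N$ denotes its encoding size. We assume $f(\mathbf x)\ge0$. For the other class, negate $f$ and make the sufficiency test strict.

### 2.3 Neural Network Verification

We use two models of computation.

In the *white-box model*, the algorithm reads the instance. ReLU verification is NP-complete (Sälzer & Lange, 2021), so "polynomial time with a verifier" means polynomial time with an NP oracle.

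In the *query model*, the algorithm knows $G,\mathcal E,\beta,\mathbf x$ and $\epsilon$, and accesses the components only through queries. A *verification query* is any set $\Psi\subseteq\mathcal B\times\mathbb R^{\mathcal E}$. The verifier returns some pair $(\mathbf z,(f_e(\mathbf z_e))_e)\in\Psi$, or reports that none exists. This covers sufficiency checks, bounds on single components and counterexample-guided search. Our algorithms need only linear threshold queries over boxes.

## 3 Provably Sufficient Explanations and Covers

**Sufficient explanations.** We use the standard definition.

**Definition 1 (Sufficient explanation).** A set $S\subseteq V$ is *sufficient* if $f(\mathbf z)\ge0$ for every $\mathbf z\in\mathcal B$ with $\mathbf z_S=\mathbf x_S$. The least size of a sufficient set is $\mathrm{opt}$. An algorithm has *ratio* $\alpha$ if it always returns a sufficient set of size at most $\alpha\cdot\mathrm{opt}$.

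Ratio $1$ means cardinal minimality. Every superset of a sufficient set is sufficient.

**Drops.** The *drop* of a set $F$ of free features is
$$\Delta(F)=f(\mathbf x)-\min\{f(\mathbf z):\mathbf z\in\mathcal B,\ \mathbf z_{V\setminus F}=\mathbf x_{V\setminus F}\}.$$
Thus $S$ is sufficient if and only if $\Delta(V\setminus S)\le f(\mathbf x)$. Each scope meets at most one piece of $F$, and $\mathcal B$ is a product of intervals, so
$$\Delta(F)=\sum_{U\in\operatorname{pc}(F)}\Delta(U).\tag{1}$$

An instance has *precision* $L$ if every drop is a fraction with numerator and denominator at most $2^L$. One can always take $L=\operatorname{poly}(N)$, since the minimum above is the value of a linear program for some activation pattern. Once the components have been evaluated at $\mathbf x$, bisection with $3L+1$ queries isolates a drop, and continued fractions recover it exactly.

**Covers.** Suppose that we know the drops of all sets in a family $\mathcal F$. By (1), we can then decide the sufficiency of any set whose complement has all its pieces in $\mathcal F$.

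**Definition 2 (Cover).** Let $\mathcal F$ be a family of connected sets. A set $S$ is *aligned* with $\mathcal F$ if $\operatorname{pc}(V\setminus S)\subseteq\mathcal F$. Let $\operatorname{cl}_{\mathcal F}(S)$ be the least size of an aligned superset of $S$. We call $\mathcal F$ an *$\alpha$-cover* if
$$\operatorname{cl}_{\mathcal F}(S)\le\alpha|S|\qquad\text{for every }S\subseteq V.$$
The least size of an $\alpha$-cover is $\Phi(G,\alpha)$.

The set $V$ is always aligned. A $1$-cover must align the complement of every connected set, so $\Phi(G,1)=\operatorname{conn}(G)$.

## 4 Provably Near-Minimal Explanations for NAMs with Interactions

The algorithm first computes the drops of all sets in a small cover. It then selects features by dynamic programming, without further queries. Proofs are in the appendix.

### 4.1 Stage 1 — Parallel Drop Computation

Fix a tree decomposition of width $w$ and an integer $b\ge1$. A *block* is a bag or a singleton, so there are at most $2n$ blocks. Let $\mathcal F_b$ consist of all pieces of all sets $V\setminus R$, where $R$ is a union of at most $b+1$ blocks. Then
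$$|\mathcal F_b|\le n\big((2n)^{b+1}+1\big)\le(2n)^{b+2}.$$
Stage 1 computes $\Delta(U)$ for every $U\in\mathcal F_b$ in parallel.

Stage 2 needs slightly more than a cover. Call a sequence of blocks $A_1,\dots,A_r$ an *$\mathcal F$-schedule* if $A_1\cup\dots\cup A_i$ is aligned with $\mathcal F$ for every $0\le i\le r$.

**Proposition 1.** *For every $S\subseteq V$ there is an $\mathcal F_b$-schedule whose union $S'$ contains $S$ and satisfies $|S'|\le(1+\frac{w+1}{b})|S|$. If $|S|\le b$, then $S'=S$.*

The proof adds at most one bag for every $b$ features of $S$. The bags are placed so that the boundary of each remaining piece lies in at most $b+1$ blocks.

### 4.2 Stage 2 — Feature Selection

For $U\in\mathcal F$ and $0\le j\le n$, the entry $D(U,j)$ records the smallest drop found for $U$ after fixing at most $j$ of its features. For a set $W$ with $\operatorname{pc}(W)\subseteq\mathcal F$, let
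$$D^*(W,j)=\min\Big\{\sum_{U\in\operatorname{pc}(W)}D(U,j_U):\ j_U\ge0,\ \sum_Uj_U\le j\Big\}.$$
This is $+\infty$ for $j<0$. It is computed in polynomial time by adding one piece at a time.

> **Algorithm 1: Explanation search over a family $\mathcal F$**
>
> 1. Compute $\Delta(U)$ for all $U\in\mathcal F$ in parallel.
> 2. For $U\in\mathcal F$ in order of increasing size, and for $0\le j\le n$, set
> $$D(U,j)=\min\Big\{\Delta(U),\ \min_A D^*\big(U\setminus A,\ j-|A\cap U|\big)\Big\},$$
> where $A$ ranges over the blocks that meet $U$ and satisfy $\operatorname{pc}(U\setminus A)\subseteq\mathcal F$.
> 3. Find the least $j$ with $D^*(V,j)\le f(\mathbf x)$. Return the features fixed in attaining this value.

**Proposition 2.** *If some $\mathcal F$-schedule has a sufficient union $S'$, then Algorithm 1 returns a sufficient set of size at most $|S'|$.*

**Overall complexity.** The two stages together give the following.

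**Theorem 1.** *Given a NAM on $G$ and a tree decomposition of width $w$, Algorithm 1 with $\mathcal F=\mathcal F_b$ has ratio $1+\frac{w+1}{b}$, and is exact whenever $\mathrm{opt}\le b$. It uses $O(L(2n)^{b+2})$ queries in $O(L)$ parallel rounds, and $(2n)^{b+2}\operatorname{poly}(N)$ further time.*

*With $\mathcal F$ the family of all connected sets, it is always exact, and the same bounds hold with $\operatorname{conn}(G)$ in place of $(2n)^{b+2}$.*

Taking $b=\lceil(w+1)/\delta\rceil$ gives ratio $1+\delta$, and taking $b=1$ gives ratio $w+2$. An optimal decomposition can be found in polynomial time with an NP oracle, or without one when $w$ is fixed (Bodlaender, 1996).

## 5 Lower Bounds for Every Interaction Graph

### 5.1 Realizing a Family as a NAM

Our lower bounds rest on one construction. A *naming circuit* is a Boolean circuit that maps each $\ell$-bit *label* $\lambda$ to a set $C(\lambda)\subseteq V$. Each $C(\lambda)$ must be connected or empty, and $C(0)=\emptyset$. The circuit *names* the family of its nonempty values.

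**Proposition 3.** *Given $G$, a circuit naming $\mathcal F$, and $K\in[n]$, one can construct in polynomial time a pairwise instance on $G$ in which*
$$S\text{ is sufficient}\iff\operatorname{cl}_{\mathcal F}(S)\ge K.$$
*It has $\mathbf x=\mathbf 0$, $\epsilon=1$ and $\beta=n-K$. Its scopes are the vertices and edges of $G$, and its drops lie in $\{0,\dots,n\}$. The component values at a point $\mathbf z$ depend on the circuit only through its outputs on at most $n$ labels, which are determined by $\mathbf z$ and $\ell$.*

For $K=n$, the sufficient sets are exactly those that meet every member of $\mathcal F$.

### 5.2 The Number of Verification Queries

Let $Q_L(G,\alpha)$ be the least worst-case number of queries of a deterministic algorithm that has ratio $\alpha$ on all instances of precision $L$ on $G$.

**Theorem 2.** *For every graph $G$, every $\alpha\ge1$ and every $L\ge\log n$,*
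$$\frac{\Phi(G,\alpha)}{n^2}\ \le\ Q_L(G,\alpha)\ \le\ O(L)\cdot\Phi(G,\alpha).$$
*The lower bound holds for pairwise NAMs.*

The ratio is the same on both sides. So no adaptive use of counterexamples improves on querying a fixed list of connected sets by more than a factor $O(n^2L)$.

To relate $\Phi$ to treewidth, we use a constructive form of a classical separator argument (Robertson & Seymour, 1995; Reed, 1997). Given $X\subseteq V$, call a set *heavy* if it contains more than half of $X$.

**Proposition 4.** *If $G$ has treewidth $w\ge1$, there is a nonempty $X\subseteq V$ such that $V\setminus S$ has a heavy piece whenever $|S|<w/3$. Such an $X$ can be found in polynomial time with an NP oracle.*

**Theorem 3.** *For every graph $G$ of treewidth $w\ge1$ and every $\alpha>1$,*
$$2^{\,w/(3\alpha)-1}\ \le\ \Phi(G,\alpha)\ \le\ (2n)^{\lceil(w+1)/(\alpha-1)\rceil+2}.$$
*For fixed $w\ge1$ and $\delta>0$, there are graphs of treewidth $w$ with $\Phi(G,1+\delta)=\Omega(n^{\lceil w/\delta\rceil-1})$.*

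Hence $Q$ queries cannot give a ratio below $w/(3\log(2n^2Q))$ on any graph, while $O(Ln^3)$ queries give ratio $w+2$. The logarithm cannot be removed in general, because disjoint cliques of size $\log n$ have at most $n^2$ connected sets. The last statement of the theorem shows that the exponent in Theorem 1 is nearly optimal.

### 5.3 Algorithms That Read the Weights

We reduce from the $\Sigma_2^P$-complete problem of deciding sentences
$$\exists y\in\{0,1\}^m\ \forall u\ \ \varphi(y,u),$$
where $\varphi$ is a circuit and $m\ge1$. We encode $y$ as a small subset of $X$, in such a way that a set with less than half of $X$ contains only a short, efficiently computable list of codewords.

A *tree code* $H$ assigns to each nonempty binary string $p$ of length at most $m$ a set $H(p)\subseteq X$ of size at most four. Let $H^*(p)$ be the union of $H$ over the nonempty prefixes of $p$. A nonempty string $p$ *survives in* $T\subseteq X$ if $H^*(p)\subseteq T$. The code is *good* if at most $|X|$ strings survive in each $T$ with $|T|<|X|/2$.

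**Proposition 5.** *A circuit for a good tree code can be found in expected time $\operatorname{poly}(m,|X|)$ with an NP oracle. Given this circuit and a set $T$ with $|T|<|X|/2$, the strings surviving in $T$ can be listed in polynomial time without an oracle.*

**Theorem 4.** *There is a zero-error algorithm, running in expected polynomial time with an NP oracle, that takes any graph $G$ of treewidth $w\ge1$ and any sentence as above, and outputs a pairwise instance on $G$ such that*
$$\text{the sentence is true}\ \Rightarrow\ \mathrm{opt}\le4m,\qquad\text{the sentence is false}\ \Rightarrow\ \mathrm{opt}\ge w/3.$$

*Consequently, let $\mathcal G$ be any class in which a graph of treewidth at least $k$ can be constructed in time $\operatorname{poly}(k)$. Unless $\Sigma_2^P=\Pi_2^P$, no polynomial-time algorithm with a verifier has ratio $w^{1-\eta}$ on $\mathcal G$, for any fixed $\eta>0$.*

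Exact minimization becomes hard much earlier.

**Proposition 6.** *Given a sentence as above, a graph $G$, and a connected set with at least $2m$ neighbors, one can construct in polynomial time a pairwise instance on $G$ and an integer $k$ such that $\mathrm{opt}\le k$ if and only if the sentence is true. In particular, deciding $\mathrm{opt}\le k$ is $\Sigma_2^P$-complete for pairwise NAMs on stars.*

## 6 A Classification of Interaction Structures

We also consider *tabulated* models. Here each feature ranges over a listed finite set of admissible values, and each component is given as a table. Additive models with pairwise terms over binned features (Lou et al., 2013) have this form.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed graph class, and assume $\Sigma_2^P\ne\Pi_2^P$. The following table describes what is possible in polynomial time for models on graphs in $\mathcal G$. Completeness refers to deciding $\mathrm{opt}\le k$. The constants $\delta,\eta>0$ are arbitrary, and $\gamma>0$ is an absolute constant.*

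| | The class $\mathcal G$ | NAMs, with a verifier | Tabulated models, without a verifier |
|---|---|---|---|
| (i) | omits some star | exact | exact |
| (ii) | contains all stars, omits some planar graph | $\Sigma_2^P$-complete; ratio $1+\delta$ | NP-complete; ratio $1+\delta$ |
| (iii) | contains all planar graphs, omits some graph | ratio $O(\sqrt n)$, but not $n^{1/2-\eta}$ | not ratio $n^\gamma$, even with a verifier |
| (iv) | contains all graphs | ratio $n$, but not $n^{1-\eta}$ | not ratio $n^\gamma$, even with a verifier |

*The $n^\gamma$ lower bound also holds for pairwise NAMs on grids whose components have a constant number of neurons.*

**Sequences and images.** Consider a sliding-window model $\sum_if_i(z_i,\dots,z_{i+r-1})$. Examples include one-dimensional convolutional networks with global average pooling and a linear output layer. The interaction graph has treewidth at most $r-1$, so every fixed window admits an approximation scheme. For $r=2$ the graph is a path, and our algorithm is exact. For $r=3$ the odd positions form a connected set with $\lfloor n/2\rfloor$ neighbors, so exact minimization is $\Sigma_2^P$-complete. On images, interactions between adjacent pixels already rule out ratio $n^{1/2-\eta}$. These two lower bounds allow different weights at different positions.

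## 7 Related Work

**Formal XAI.** The closest works are Bassan et al. (2026) and Refaeli et al. (2026). Our drops extend their feature importances and component deviations to arbitrary connected sets. The exactly solvable case of Refaeli et al., with pieces of size at most $s$, satisfies $\operatorname{conn}(G)\le n2^s$. They also minimize under a stricter notion of sufficiency, whose optimum can exceed $\mathrm{opt}$. Bassan, Moshkovitz & Katz (2025) study many explanation types for additive models without interactions. Ordyniak et al. (2024) give a parameterized analysis for other model families.

**Covering families and hardness of approximation.** On a complete graph, our covers are essentially the covering families that Esmer et al. (2022) use for optimal approximate brute force with a membership oracle. Theorem 2 treats every graph and a stronger oracle, using an adversary in the style of Baker, Gill & Solovay (1975). The idea of obtaining $\Sigma_2^P$ gaps by encoding a witness as a set is due to Umans (1999), who used dispersers for shortest implicants and related problems without a graph restriction. We use a random tree code with sequential decoding (Wozencraft, 1957), and place it inside an arbitrary graph.

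**Graph algorithms.** Paying for a small separator to obtain an approximation goes back to Lipton & Tarjan (1980), and our marking step adapts standard bottom-up tree clustering. Set functions that add over pieces appear in coalition formation (Voice et al., 2011), where the number of connected sets is also a known tractability parameter (Elkind, 2014). Gima (2026) gives exact algorithms for logically definable interdiction problems on graphs of bounded treewidth. Proposition 6 rules out such exact algorithms for neural components, under the same assumption as Theorem 5.

## 8 Limitations

Equation (1) needs a box, so our results do not cover $\ell_p$ balls with $p<\infty$. All features have unit cost. The approximation scheme is expensive for small $\delta$, a single query may involve many components, and we report no experiments. Theorem 2 concerns deterministic algorithms and does not bound the size of the hard networks. The networks in Theorem 4 and Proposition 6 have polynomial size but are deep and steep. For components of constant size we prove only the weaker exponent $\gamma$.

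## 9 Conclusion

The cost of provably explaining an additive model can be read from its interaction graph. The number of connected sets governs exact minimality, and treewidth governs approximate minimality. For model design, this means that interactions may link all features, as in trees and sliding windows, and still allow explanations arbitrarily close to the minimum size. Large treewidth is an obstruction on every graph.

# Appendix

**Appendix A** proves the results on the algorithm. **Appendix B** constructs the hard networks. **Appendix C** proves the query bounds. **Appendix D** proves the white-box lower bounds. **Appendix E** proves the classification.

## A Proofs for the Algorithm

### A.1 Proof of Proposition 1

Root the decomposition tree. For each $v\in S$, place a token carrying the block $\{v\}$ at some node whose bag contains $v$. Process the nodes from the leaves up. A node $t$ collects its own tokens and those passed on by its children.

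- If it holds at most $b$ tokens, it passes them all on.
- Otherwise it becomes *marked*, discards them, and passes on one new token carrying the block $B_t$.

Every node, including the root, passes on at most $b$ tokens. Each marking reduces the total number of tokens by at least $b$. So the set $M$ of marked nodes satisfies $|M|\le|S|/b$, and $M=\emptyset$ if $|S|\le b$.

List the bags of $M$ in order of nondecreasing depth, followed by the singletons of $S$. Their union $S'$ has the required size. It remains to show that this list is a schedule.

Take a prefix of the list, with union $R$, and let $M'\subseteq M$ be the marked nodes that it uses. Every marked ancestor of a node of $M'$ lies in $M'$. Let $U$ be a piece of $V\setminus R$. The nodes whose bags meet $U$ form a subtree that avoids $M'$. Let $P$ be the maximal subtree that contains it and avoids $M'$, and let $r$ be the top node of $P$. The parent of $r$, if there is one, lies in $M'$.

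Let $v\in\partial U$. Then $v\in R$. Also, $v$ shares a bag with a vertex of $U$, so some bag of $P$ contains $v$. There are two cases.

*Case 1: $v$ lies in a bag of $M'$.* The bags containing $v$ form a subtree, so $v\in B_t$ for some $t\in M'$ adjacent to $P$. Either $t$ is the parent of $r$, or $t$ is a child of a node of $P$. In the second situation, the nodes from the parent of $t$ up to $r$ are ancestors of $t$ outside $M'$, so they are unmarked. Hence $r$ passes on the token carrying $B_t$.

*Case 2: $v$ lies in no bag of $M'$.* Then the prefix contains the singleton $\{v\}$, so $M'=M$. All bags containing $v$ belong to $P$, which has no marked node. Hence $r$ passes on the token carrying $\{v\}$.

Thus $\partial U$ is covered by at most $b+1$ blocks of the prefix: the bag of the parent of $r$, and blocks carried by tokens that $r$ passes on. These blocks are disjoint from $U$. So $U$ is a piece of the complement of their union, and $U\in\mathcal F_b$. ∎

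### A.2 Proof of Proposition 2

By (1) and induction on $|U|$, each entry $D(U,j)$ equals $\Delta(U\setminus T)$ for a set $T\subseteq U$ with $|T|\le j$, which backtracking recovers. Hence the set returned in step 3 is sufficient and has size at most $j$.

Let $A_1,\dots,A_r$ be the schedule, and put $R_i=A_1\cup\dots\cup A_i$. We show by downward induction on $i$ that
$$D(U,|U\cap S'|)\le\Delta(U\setminus S')\qquad\text{for all }U\in\operatorname{pc}(V\setminus R_i).$$

For $i=r$ this says $D(U,0)\le\Delta(U)$, which holds. Let $i<r$. If $A_{i+1}$ misses $U$, then $U$ is also a piece of $V\setminus R_{i+1}$, and the induction hypothesis applies.

Otherwise, every piece $W$ of $U\setminus A_{i+1}$ is a piece of $V\setminus R_{i+1}$, and so belongs to $\mathcal F$. The block $A_{i+1}$ is therefore allowed in step 2. Give each such $W$ the budget $|W\cap S'|$. These budgets sum to $|U\cap S'|-|U\cap A_{i+1}|$, and the claim follows from the induction hypothesis and (1).

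For $i=0$ we obtain $D^*(V,|S'|)\le\Delta(V\setminus S')\le f(\mathbf x)$. ∎

### A.3 Proof of Theorem 1

Apply Proposition 1 to a smallest sufficient set. The resulting superset is sufficient, so Proposition 2 gives the claimed size. If $\mathcal F$ contains all connected sets, then the singletons of a smallest sufficient set already form a schedule, and no bags are needed.

Stage 1 runs $|\mathcal F|$ independent bisections. Stage 2 fills $(n+1)|\mathcal F|$ entries, each in polynomial time, and each entry is a sum of at most $n$ drops. The family $\mathcal F_b$ is enumerated from its definition. All connected sets are enumerated in time $\operatorname{conn}(G)\operatorname{poly}(n)$ by starting from singletons, adding one neighbor at a time and discarding duplicates. ∎

## B Constructing the Hard Networks

### B.1 From Discrete Scores to ReLU Networks

Identify the $\ell$-bit labels with $\Sigma=\{0,\dots,2^\ell-1\}$. The next lemma uses bit extraction, as in Bassan et al. (2026), and the sawtooth networks of Telgarsky (2016).

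**Lemma 1.** *Let $g(\sigma)=\beta+\sum_ec_e\,g_e(\sigma_e)$ for $\sigma\in\Sigma^V$. Assume that $|e|\le2$, that each $c_e$ is rational, and that each $g_e$ is a Boolean circuit that vanishes on the all-zero input. One can construct in polynomial time a NAM $f$ with the same scopes such that $f(\mathbf 0)=\beta$ and, for every $S\subseteq V$,*
$$\min\{f(\mathbf z):\mathbf z\in[-1,1]^n,\ \mathbf z_S=\mathbf 0\}=\min\{g(\sigma):\sigma_S=0\}.$$

*Proof.* For $z\in[-1,1]$, put $y=(2^\ell-1)\max(z,0)$. Let $\lambda(z)$ be the integer nearest to $y$, with ties rounded down, and let
$$h(z)=\max\big(0,\ 1-4\operatorname{dist}(y,\mathbb Z)\big).$$
Write $\lambda_v=\lambda(z_v)$ and $h_v=h(z_v)$. For $\theta\in[0,1)$, let $\sigma^\theta_v=\lambda_v$ if $h_v>\theta$, and $\sigma_v^\theta=0$ otherwise. Define
$$f_e(\mathbf z_e)=c_e\int_0^1g_e(\sigma^\theta_e)\,d\theta .$$

Then $f(\mathbf z)$ is an average of the values $g(\sigma^\theta)$, and $z_v=0$ forces $\sigma^\theta_v=0$. Conversely, $f(\sigma/(2^\ell-1))=g(\sigma)$ for every $\sigma$. So the two minima agree.

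It remains to compute $f_e$ with a small network. For $e=\{v\}$ the integral is $h_v\,g_e(\lambda_v)$. For $e=\{u,v\}$ it is
$$\min(h_u,h_v)\,g_e(\lambda_u,\lambda_v)+(h_u-h_v)_+\,g_e(\lambda_u,0)+(h_v-h_u)_+\,g_e(0,\lambda_v).\tag{2}$$

Applying the tent map $t\mapsto1-|2t-1|$ a total of $\ell+1$ times to $y/2^\ell$ gives $2\operatorname{dist}(y,\mathbb Z)$. So $h$ has a network with $O(\ell)$ neurons.

To extract bits, start with $\rho=y$. For $i=\ell-1,\dots,0$, set
$$b_i=\min\big(1,\max(0,\ 2(\rho-2^i)+\tfrac32)\big),\qquad\rho\leftarrow\rho-2^ib_i .$$
All $b_i$ lie in $[0,1]$. If $h(z)>0$, then $\rho$ stays within $1/4$ of an integer, and the $b_i$ are exactly the bits of $\lambda(z)$.

Evaluate each circuit on these numbers, using $\min$, $\max$ and $t\mapsto1-t$ for its gates. Each term of the integral has the form $t\cdot g_e(\cdot)$ with $t\in[0,1]$. The simulated output $\tilde g$ lies in $[0,1]$, and it is correct whenever $t>0$. So the term equals $\min(t,\tilde g)$, which a ReLU network computes. Terms with the same scope are added into one component. ∎

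### B.2 Proof of Proposition 3

Given $\sigma\in\Sigma^V$, call a vertex $v$ *active* if $v\in C(\sigma_v)$. Call an edge *broken* in either of two cases:

- both ends are active and have different labels;
- exactly one end $u$ is active, and the other end lies in $C(\sigma_u)$.

Define
$$g(\sigma)=n-K-\#\{\text{active vertices}\}+n\cdot\#\{\text{broken edges}\}.$$
We claim that $\min\{g(\sigma):\sigma_S=0\}=\operatorname{cl}_{\mathcal F}(S)-K$.

Let $\sigma_S=0$. If some edge is broken, then $g(\sigma)\ge n-K\ge\operatorname{cl}_{\mathcal F}(S)-K$.

Suppose that no edge is broken, and let $W$ be a piece of the set of active vertices. All vertices of $W$ have the same label $\lambda$, and $W\subseteq C(\lambda)$. If $W\ne C(\lambda)$, then connectivity of $C(\lambda)$ gives an edge from $W$ to some $v\in C(\lambda)\setminus W$. Since $W$ is a piece, $v$ is inactive, and this edge is broken. Hence $W=C(\lambda)\in\mathcal F$. The inactive vertices therefore form an aligned superset of $S$, and $g(\sigma)\ge\operatorname{cl}_{\mathcal F}(S)-K$.

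Conversely, let $S'\supseteq S$ be aligned. Give label $0$ to $S'$, and give each piece of $V\setminus S'$ one label that names it. No edge is broken, and $g(\sigma)=|S'|-K$. This proves the claim.

Apply Lemma 1 to $g$. The resulting instance has $f(\mathbf x)=n-K$ and $\Delta(V\setminus S)=n-\operatorname{cl}_{\mathcal F}(S)$. By the formulas in that lemma, the component values at $\mathbf z$ depend on the circuit only through $C(\lambda(z_1)),\dots,C(\lambda(z_n))$. ∎

## C Proofs of the Query Bounds

### C.1 Proof of Theorem 2

**Upper bound.** Compute the drops of all sets in a smallest $\alpha$-cover. By (1), they determine which aligned sets are sufficient. Return a smallest such set. Every smallest sufficient set has an aligned superset of size at most $\alpha\cdot\mathrm{opt}$, so the ratio is $\alpha$.

**Lower bound.** Consider an algorithm with ratio $\alpha$ that makes at most $Q$ queries. Since $\Phi(G,\alpha)<2^n$, we may assume $Q<2^n$.

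Use labels $(U,r)$ with $U\subseteq V$ and $r\in\{0,1\}^{2n}$. Attach a switch to each label whose set $U$ is connected. Such a label names $U$ if its switch is on, and all other labels map to $\emptyset$. Fix $K\in[n]$. By Proposition 3, every setting of the switches defines an instance of precision $L$. The algorithm's initial information is the same for all settings.

We answer the queries while maintaining a partial setting, initially empty. Consider a query $\Psi$.

- Suppose that for some extension of the partial setting there is a point $\mathbf z$ with $(\mathbf z,(f_e(\mathbf z_e))_e)\in\Psi$. Return this pair. Fix, as in that extension, the at most $n$ switches on which its values depend.
- Otherwise, report that no pair exists.

All answers are valid for every extension of the final partial setting. At most $nQ<2^{2n}$ switches are fixed. Let $\hat S$ be the output. We compare two extensions.

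First, turn all remaining switches on. Every connected set is then named, so $\operatorname{cl}(S)=|S|$ for all $S$. Since $\hat S$ must be sufficient, $|\hat S|\ge K$.

Second, turn all remaining switches off. The named family $\mathcal F_K$ then has at most $nQ$ members. In this instance $\alpha\cdot\mathrm{opt}\ge|\hat S|\ge K$. So no set $S$ with $\alpha|S|<K$ is sufficient, which means
$$\alpha|S|<K\ \Longrightarrow\ \operatorname{cl}_{\mathcal F_K}(S)\le K-1.\tag{3}$$

Now let $\mathcal F=\bigcup_{K\in[n]}\mathcal F_K$, and take any $S\subseteq V$. If $\alpha|S|\ge n$, then $\operatorname{cl}_{\mathcal F}(S)\le n\le\alpha|S|$. Otherwise, (3) with $K=\lfloor\alpha|S|\rfloor+1$ gives $\operatorname{cl}_{\mathcal F}(S)\le\operatorname{cl}_{\mathcal F_K}(S)\le\alpha|S|$. Thus $\mathcal F$ is an $\alpha$-cover of size at most $n^2Q$. ∎

### C.2 Proof of Proposition 4

Compute $w$ with the oracle and put $s=\lceil w/3\rceil-1$. Then $3s<w$, and an integer is below $w/3$ if and only if it is at most $s$. We process connected sets $U$ with $|\partial U|\le2s$, starting with the pieces of $V$.

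Choose $u\in U$ and let $X=\partial U\cup\{u\}$. Use the oracle to search for a set $Y$ with $|Y|\le s$ such that no piece of $V\setminus Y$ contains more than half of $X$. If there is none, output $X$ and stop. It has the required property.

Otherwise, create the bag $X\cup(Y\cap U)$, which has at most $3s+1$ vertices. Process each piece $U'$ of $U\setminus(Y\cup\{u\})$ as a child. The set $\partial U'$ lies in the new bag. At most $s$ of its vertices lie in $Y$. The others lie both in $X$ and in the piece of $V\setminus Y$ containing $U'$, so there are at most $\lfloor|X|/2\rfloor\le s$ of them. Hence $|\partial U'|\le2s$, as required.

The chosen vertices $u$ are distinct, so there are at most $n$ steps. If no step produced an output, the bags would form a tree decomposition of each piece of $V$ of width at most $3s<w$. This is impossible. ∎

### C.3 Proof of Theorem 3

The upper bound is Proposition 1 with $b=\lceil(w+1)/(\alpha-1)\rceil$.

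For the lower bound, let $\mathcal F$ be an $\alpha$-cover and take $X$ from Proposition 4. Put $k=\lceil w/(3\alpha)\rceil-1$, so that $\alpha k<w/3$. Let $S$ consist of $k$ independent uniform samples from $X$. It has an aligned superset of size less than $w/3$, whose complement has a heavy piece. So some heavy member of $\mathcal F$ is always disjoint from $S$. A fixed heavy set is disjoint from $S$ with probability at most $2^{-k}$. Hence $|\mathcal F|\ge2^k\ge2^{w/(3\alpha)-1}$.

For the last statement, join each vertex of a $w$-clique to each of $n-w$ pairwise nonadjacent vertices. This graph has treewidth $w$. Put $k=\lceil w/\delta\rceil-1$, and let $S$ be any set of $k$ vertices outside the clique. A $(1+\delta)$-cover provides an aligned $S'\supseteq S$ with $|S'\setminus S|\le\delta k<w$. Some clique vertex lies outside $S'$, so $V\setminus S'$ is connected and belongs to the cover. Each member of the cover arises in this way from at most $2^{k+w}$ sets $S$. The cover therefore has at least $\binom{n-w}{k}/2^{k+w}=\Omega(n^k)$ members. ∎

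## D Proofs of the White-Box Lower Bounds

### D.1 Proof of Proposition 5

Put $t=|X|+1$. Find a prime $q\ge\max(8|X|,2^{m+3})$ that is at most twice this bound. Assign distinct elements $a_{p,i}\in\mathbb F_q$ to the pairs consisting of a string $p$ and an index $i\in[4]$, using their binary encodings. Identify $X$ with $\{0,\dots,|X|-1\}$, and let $\pi:\mathbb F_q\to X$ be reduction modulo $|X|$. Choose a uniformly random polynomial $P$ over $\mathbb F_q$ of degree less than $4t$, and set
$$H(p)=\{\pi(P(a_{p,i})):i\in[4]\}.$$
Any $4t$ of the values $P(a_{p,i})$ are independent and uniform.

Fix $T\subseteq X$ with $|T|<|X|/2$. A uniform field element is mapped into $T$ with probability at most $|T|(1/|X|+1/q)\le9/16$.

Survival is inherited by nonempty prefixes. So if $t$ strings survive, then some $t$ of them, together with the empty string, form a rooted subtree of the binary tree. The number of rooted subtrees with $t+1$ nodes is at most the Catalan number $\mathrm{Cat}_{t+1}\le4^t$. All nonempty strings of a fixed such subtree survive with probability at most $(9/16)^{4t}<8^{-t}$. By a union bound over the sets $T$ and the subtrees, $H$ fails to be good with probability at most
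$$2^{|X|}\cdot4^t\cdot8^{-t}=\tfrac12 .$$

Given $T$, a depth-first search that extends only surviving strings either lists all survivors or finds $t$ of them, using $O(t)$ evaluations of $H$. This proves the listing claim. It also shows that failing to be good is an NP property, with witness $T$. We resample until the oracle confirms that $H$ is good, which takes at most two trials in expectation. ∎

### D.2 Proof of Theorem 4

Take $X$ from Proposition 4 and a good code $H$ from Proposition 5. Say that $u$ *refutes* $y$ if $\varphi(y,u)$ is false.

A label is a tuple $(U,u_1,\dots,u_{|X|})$, where $U\subseteq V$ and each $u_i$ assigns the universal variables. It names $U$ if both of the following hold, and maps to $\emptyset$ otherwise:

- $U$ is connected and heavy;
- every $y\in\{0,1\}^m$ that survives in $X\setminus U$ is refuted by some $u_i$.

If $U$ is heavy, then $|X\setminus U|<|X|/2$. So by Proposition 5, a circuit of polynomial size checks these conditions. Let $\mathcal F$ be the family that it names, and apply Proposition 3 with $K=n$. A set is then sufficient if and only if it meets every member of $\mathcal F$.

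Suppose that the sentence is true, with witness $y$. Let $S=H^*(y)$, so that $|S|\le4m$. If $U$ is disjoint from $S$, then $y$ survives in $X\setminus U$. Nothing refutes $y$, so $U\notin\mathcal F$. Hence $S$ is sufficient.

Suppose that the sentence is false, and let $|S|<w/3$. Then $V\setminus S$ has a heavy piece $U$. At most $|X|$ assignments $y$ survive in $X\setminus U$, and each has a refutation. So some label names $U$, and $S$ is not sufficient.

For the consequence, choose $G\in\mathcal G$ of treewidth $w>(12m)^{1/\eta}$. Then $4m\cdot w^{1-\eta}<w/3$. An algorithm with ratio $w^{1-\eta}$ therefore returns fewer than $w/3$ features if and only if the sentence is true. This gives $\Sigma_2^P\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^P$. ∎

### D.3 Proof of Proposition 6

Let $W$ be a connected set with distinct neighbors $v_1,\dots,v_{2m}\in\partial W$, and put $s=|W|+m$. For $U\subseteq V$, let $y(U)\in\{0,1\}^m$ record which of $v_1,\dots,v_m$ lie in $U$. Every $y$ equals $y(U)$ for a connected set $U$ of size $s$: take $W$, add the vertices prescribed by $y$, and fill up from $v_{m+1},\dots,v_{2m}$.

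Let a label $(U,u)$ name $U$ if $U$ is connected and either $|U|\ne s$ or $u$ refutes $y(U)$. Apply Proposition 3 with $K=n-s+1$, and put $k=n-s$.

If the sentence is false, every connected set is named. Then $\operatorname{cl}_{\mathcal F}(S)=|S|$ for all $S$, and $\mathrm{opt}=k+1$.

If the sentence is true, some connected set $U$ of size $s$ is not named. Then $V\setminus U$ is not aligned, so $\operatorname{cl}_{\mathcal F}(V\setminus U)\ge K$ and $\mathrm{opt}\le k$.

The problem lies in $\Sigma_2^P$ on all graphs, because sufficiency is in coNP. ∎

## E Proof of Theorem 5

We use three known facts.

- A minor-closed class that omits a planar graph has bounded treewidth (Robertson & Seymour, 1986).
- In a minor-closed class that omits some graph, the $n$-vertex members have treewidth $O(\sqrt n)$ (Alon et al., 1990).
- The $k\times k$ grid has treewidth $k$ for $k\ge2$, and $K_n$ has treewidth $n-1$.

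### E.1 NAMs

(i) Suppose that $\mathcal G$ omits the star with $t$ leaves. Every connected set $U$ then has $|\partial U|<t$, since otherwise contracting $U$ would give that star as a minor. As $U$ is a piece of $V\setminus\partial U$, we get $\operatorname{conn}(G)=O(n^t)$. Apply the exact form of Theorem 1.

(ii) The treewidth is bounded, so Theorem 1 gives ratio $1+\delta$. Completeness is Proposition 6.

(iii) Theorem 1 with $b=1$ gives ratio $O(\sqrt n)$. Theorem 4, applied to square grids, gives the lower bound.

(iv) Returning $\emptyset$ if it is sufficient, and $V$ otherwise, has ratio $n$. Theorem 4, applied to complete graphs, gives the lower bound.

### E.2 Tabulated Models of Bounded Treewidth

Stars are planar, so the treewidth is bounded in both (i) and (ii). If each feature has at most $q$ values, standard dynamic programming over a tree decomposition computes any drop in time $q^{w+1}\operatorname{poly}(N)$. So Algorithm 1 needs no verifier, and the decision problem is in NP.

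For NP-hardness on stars, take a Hitting Set instance with nonempty sets $A_1,\dots,A_r\subseteq[p]$ and a budget $k\le p$. Put $A_0=[p]$ and $c_0=p-k$, and put $c_j=|A_j|-1$ for $j\ge1$. Let the center take values $z_0\in\{0,\dots,r\}$, and let the leaves take values $z_1,\dots,z_p\in\{0,1\}$. Set $\mathbf x=\mathbf 0$ and
$$f(\mathbf z)=c_{z_0}-\sum_{i=1}^pz_i\cdot\mathbf 1[i\in A_{z_0}].$$

The case $z_0=0$ shows that every sufficient set contains at least $k$ leaves. So a sufficient set of size at most $k$ consists of exactly $k$ leaves, and the center is free. Such a set is sufficient if and only if it meets each of $A_1,\dots,A_r$.

### E.3 Constant-Size Components on Grids

Given a sentence with $m\le|\varphi|$, put $r=16|\varphi|^2$. Run the construction of Appendix D.2 on the complete graph with $p=3r+1$ vertices. Convert its naming circuit into a CNF formula $\psi$ with variables $c_1,\dots,c_p$ and auxiliary variables. The projections of its satisfying assignments to $(c_1,\dots,c_p)$ are exactly the indicator vectors of the members of $\mathcal F$. Thus:

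- if the sentence is true, setting some at most $4m$ of the $c_i$ to zero makes $\psi$ unsatisfiable;
- if it is false, $\psi$ stays satisfiable whenever fewer than $r$ of the $c_i$ are set to zero.

Build a grid with one column for each variable of $\psi$. Call the columns of $c_1,\dots,c_p$ *shared*. The rows form $r$ consecutive *bands*, each with one row per clause. Each cell is a feature with a value $(a,d,t)\in\{0,1\}^3$, and $\mathbf x$ is zero everywhere. The bit $a$ switches the band on, $d$ is the value of the column's variable, and $t$ records that the row's clause is already satisfied. Impose the following constraints.

1. Adjacent cells in the same band have equal $a$.
2. Vertically adjacent cells have equal $d$ if they lie in the same band or in a shared column.
3. A cell has $t=1$ only if its left neighbor has $t=1$, or assigning $d$ to the column's variable satisfies the row's clause.
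4. In the last column, $a=1$ implies $t=1$.

Each constraint involves one cell or two adjacent cells, and $\mathbf x$ satisfies them all. Define
$$f=r\cdot\#\{\text{violated constraints}\}-\#\{\text{bands whose top-left cell has }a=1\}.$$
Then $f<0$ if and only if all constraints hold and some band is on. In that case, the values $d$ in that band satisfy $\psi$.

Suppose that the sentence is true. Fix one cell in each of the at most $4m$ relevant shared columns. If all constraints hold, these columns have $d=0$ throughout, so no band is on. Hence $\mathrm{opt}\le4m$.

Suppose that the sentence is false, and fix fewer than $r$ cells. They miss some band and meet fewer than $r$ shared columns. Choose a satisfying assignment of $\psi$ that is zero on those columns. Write it into the bits $d$ of the shared columns and of the missed band. In that band, set $a=1$, and set $t=1$ in each row from the first satisfying column onward. Set all other bits to zero. This respects the fixed cells and gives $f=-1$. Hence $\mathrm{opt}\ge r$.

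The gap is $r/(4m)\ge\sqrt r$, and the grid has $n\le r^{c}$ cells for an absolute constant $c$. For any $\gamma<1/(2c)$, an algorithm with ratio $n^\gamma$ would decide the sentence, giving $\Sigma_2^P\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ as before. Grids are planar, so this covers (iii) and (iv).

Finally, Lemma 1 with $\ell=3$ turns this model into a pairwise NAM with the same sufficient sets and a constant number of neurons in each component. ∎
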